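# THE EXACT NUMBER OF LINEAR MEASUREMENTS FOR SOLVING SYMMETRIC SYSTEMS OF GIVEN INERTIA, USING A RANK TWO UPDATE

Claude

*Autonomous unpublished manuscript*

The rank two ABS-type update of Amini, Mahdavi-Amiri and Peyghami disposes of two equations in one step, but it reads both of them. We ask how much of this reading can be avoided when the matrix is real, symmetric and nonsingular. We assume exact arithmetic and a known nonzero right-hand side, and we count adaptive linear measurements of the matrix. For order $n$ and inertia $(p,q)$, with $p\ge q\ge1$, the worst-case number needed for the exact solution is $n(n+1)/2-(q-1)(q-2)/2$. One rank two method attains this for every inertia without being told the inertia, and randomisation does not help. For quasidefinite matrices with prescribed blocks of orders $p\ge q\ge 1$, and the worst right-hand side, the number is $n(n+1)/2-(p-1)(q-1)$.

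## 1. INTRODUCTION

The ABS methods of Abaffy, Broyden and Spedicato [1] solve a system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$

by absorbing its equations one after another into a matrix $H$, the Abaffian. Amini, Mahdavi-Amiri and Peyghami [3] absorb two at once. They combine equations with weights taken from the residuals, apply a rank two update, and delete two rows of $H$. This halves the number of steps but not the amount of data read. When $H$ has $d$ rows, a step uses about $2d$ numbers of the form $v^TAw$, and about $n^2/2$ are used in all.

For a symmetric matrix this is essentially the cost of reading all of its

$$N=n(n+1)/2$$

independent entries. We show that a rank two step can then dispose of two equations while reading only one, provided that an isotropic vector has been found. Finding such vectors has its own cost, and we determine exactly what can be saved overall.

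Throughout, $A$ is real, symmetric and nonsingular, and $b\ne0$ is known. A *measurement* is a number $\operatorname{tr}(QA)$, of which $v^TAw$ is a special case. An algorithm chooses each $Q$, and finally its output, as a Borel function of the previous answers and a random seed. It *succeeds* if the output is $A^{-1}b$. A class of matrices has *complexity* $m^*$ if both of the following hold.

* Some deterministic algorithm succeeds on the whole class with at most $m^*$ measurements.
* For every algorithm limited to fewer measurements, the infimum over the class of its success probability is zero.

Our main result is that the class of matrices with $p$ positive and $q$ negative eigenvalues, $p\ge q\ge1$, has complexity

$$N-\binom{q-1}{2}.\tag{1.2}$$

A matrix is *quasidefinite* [14] if its leading block of order $p$ is positive definite and its trailing block of order $q$ is negative definite. If $p\ge q\ge1$ and the last $q$ entries of $b$ are not all zero, this smaller class has complexity

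$$N-(p-1)(q-1).\tag{1.3}$$

For $p=q$ these numbers are about $3n^2/8$ and $n^2/4$. Definite matrices have complexity $N$.

The closest earlier result is that of Rabin [10]: for general systems, $n^2/2+O(n)$ scalar products of single rows with chosen vectors are necessary and sufficient. Queries $v^TAw$ are studied in [11]. An $\Omega(n^2)$ bound for solving systems over finite fields with such queries is given in [5], and [9] uses them to detect negative eigenvalues. Lower bounds for approximate solution from matrix-vector products appear in [4, 6, 13]. These results do not give a count in terms of the inertia.

The algebra behind our method is the Witt decomposition, which Mastronardi and Van Dooren [8] compute, for a fully known matrix, as the antitriangular factorisation. Our lower bounds use a rank argument going back to Flanders [7] and the structure of nilpotent spaces of self-adjoint operators, for which see de Seguins Pazzis [12].

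Section 2 derives the algorithm and bounds its cost. Section 3 describes what any successful algorithm can leave unmeasured, and proves (1.3). Section 4 proves (1.2), and Section 5 compares the counts.

## 2. THE RANK TWO UPDATE ALONG AN ISOTROPIC VECTOR

Write $\langle v,w\rangle=v^TAw$. Orthogonality refers to this form, and $u\neq0$ is *isotropic* if $\langle u,u\rangle=0$. The compressed update of [3] is

$$H^+=P_{r,s}\big(H-\tilde e\,w^TH-\bar e\,\bar w^TH\big).\tag{2.1}$$

Here $w$ and $\bar w$ are supported on two indices $r,s$, with $w^T\tilde e=\bar w^T\bar e=1$ and $w^T\bar e=\bar w^T\tilde e=0$. The operator $P_{r,s}$ deletes rows $r$ and $s$, which have become zero. In [3] both $\tilde e$ and $\bar e$ are computed from the equations. We shall take $\bar e$ to be a coordinate vector.

Let $H$ have rows $h_1^T,\dots,h_d^T$. We maintain the conditions

$$HAH^T\text{ is nonsingular},\qquad h_i^Tb=0\ \ (i<d),\qquad h_d^Tb\ne0.\tag{2.2}$$

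Initially $d=n$. If $b_n\neq0$, for example, we may take $h_i=b_ne_i-b_ie_n$ for $i<n$ and $h_n=e_n$. This is the residual weighting of [3] at the point $0$. Say that $x$ *solves $H$* if it lies in the row space of $H$ and $H(Ax-b)=0$.

Suppose that the leading $k\times k$ block $G$ of $HAH^T$ is known, where $k\le d-1$, and that $G$ is not definite. Choose $g\ne0$ with $g^TGg=0$, and put

$$u=\sum_{i\le k}g_ih_i,\qquad \alpha=HAu.\tag{2.3}$$

Then $u^Tb=0$ and $\alpha\ne0$, and only the last $d-k$ entries of $\alpha$ need to be measured. Let $s$ be the first index with $\alpha_s\ne0$. If $s=d$, then $(h_d^Tb/\alpha_d)u$ solves $H$.

Suppose that $s<d$, and put $y=h_s/\alpha_s$, so that $\langle u,y\rangle=1$ and $y^Tb=0$. Since $\sum_{i\le k} g_i\alpha_i=0$, there is an index $r\le k$, $r\ne s$, with $g_r\ne0$. Apply (2.1) with

$$\tilde e=\alpha,\qquad \bar e=e_r,\qquad w=e_s/\alpha_s,\qquad \bar w=e_r-(\alpha_r/\alpha_s)e_s.\tag{2.4}$$

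The new rows are $h_i-\alpha_iy$, for $i\ne r,s$.

Let $V_j=\operatorname{span}(h_1,\dots,h_j)$. We have $u=\sum_{i\le k,\,i\ne s}g_i(h_i-\alpha_iy)$ and $g_r\neq 0$, which gives two facts.

1. If $j\ge\max(k,s)$, the first $j-2$ new rows span a complement of $\mathbb Ru$ in $V_j\cap u^\perp$. The plane spanned by $u,y$ has inertia $(1,1)$, so their Gram matrix has one positive and one negative eigenvalue fewer than that of $V_j$.
2. If $k\le j<s$, then $u$ is orthogonal to $V_j$, and the first $j-1$ new rows span a complement of $\mathbb Ru$ in $V_j$. The numbers of positive and negative eigenvalues are unchanged.

Fact 1 with $j=d$, together with $y^Tb=0$, shows that (2.2) persists. The new leading block of order $k-2$ (if $s\le k$) or $k-1$ (if $s>k$) is computed from $G$. In both cases this order is at most $d-3$.

Finally, suppose that $x^+$ solves $H^+$. Put

$$x=x^+-(y^TAx^+)\,u.\tag{2.5}$$

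The residual $Ax-b$ is annihilated by the rows of $H^+$, by $u^T$ and by $y^T$. Hence $x$ solves $H$. The equation $y^TAx=0$ has thus been satisfied at the price of one further measurement.

**ALGORITHM 1.**

(0) Choose $H_0\in\mathbb R^{n\times n}$ satisfying (2.2). Set $H=H_0$, $d=n$, $k=0$, and regard the empty block as definite.

(1) While $G$ is definite and $k<d-1$, measure $\langle h_i,h_{k+1}\rangle$ for $i\le k+1$, and increase $k$ by one.

(2) If $G$ is definite, measure the last row of $HAH^T$, set $x=H^T(HAH^T)^{-1}Hb$, and go to (5).

(3) Form $u$ and $\alpha$ by (2.3), and find $s$. If $s=d$, set $x=(h_d^Tb/\alpha_d)u$ and go to (5).

(4) Store $(u,y)$ and update $H$ by (2.1) and (2.4). Decrease $d$ by two. Decrease $k$ by two if $s\le k$, and by one otherwise. Update $G$ and go to (1).

(5) Apply (2.5) for the stored pairs in reverse order. Stop ($x$ is the solution).

**THEOREM 1.** *Let $\nu_j$ be the smaller of the numbers of positive and negative eigenvalues of the leading $j\times j$ block of $H_0AH_0^T$. Algorithm 1 solves (1.1) with at most*

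$$N-\sum_{j=1}^{n-2}\nu_j$$

*measurements, each of the form $v^TAw$.*

PROOF: Correctness was shown above. Define $\nu_j$ in the same way for the current $H$, with $\nu_0=0$, and put

$$\Psi=\binom{d+1}2-\binom{k+1}2-\sum_{j=k}^{d-2}\nu_j.$$

Initially $\Psi$ is the stated bound. A pass through (1) costs $k+1$, and it lowers $\Psi$ by $k+1$ because $\nu_k=0$.

A pass through (3) and (4), with its later use of (2.5), costs $d-k+1$. If $s\le k$, the sum in $\Psi$ falls by $d-1-k$, by Fact 1. So $\Psi$ falls by

$$(2d-1)-(2k-1)-(d-1-k)=d-k+1.$$

If $k<s<d$, Facts 1 and 2 show that the new sum is

$$\sum_{j=k}^{s-2}\nu_j+\sum_{j=s}^{d-2}(\nu_j-1).$$

The sum has fallen by $\nu_{s-1}+d-1-s\le d-2$. So $\Psi$ falls by at least $(2d-1)-k-(d-2)=d-k+1$.

An exit at (2) costs $d=\Psi$. An exit at (3) costs $d-k$, while $\nu_j\le j$ gives $\Psi\ge 2d-1-k\ge d-k$. ∎

**COROLLARY 1.** *Let $p\ge q\ge1$. For every admissible $H_0$, Algorithm 1 meets the bound (1.2) on all matrices of inertia $(p,q)$. For a suitable $H_0$, depending only on $b,p,q$, it meets the bound (1.3) on all quasidefinite matrices.*

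PROOF: A subspace of dimension $j$ meets a maximal positive subspace in dimension at least $j-q$, and a maximal negative subspace in dimension at least $j-p$. Thus $\nu_j\ge j-p$, and $\sum_{j\le n-2}\nu_j\ge\binom{q-1}2$.

In the quasidefinite case, choose $p-1$ independent vectors in $\mathbb R^p\times0$ and $q-1$ in $0\times\mathbb R^q$, all annihilated by $b^T$. Use them as the first $n-2$ rows, alternating between the two kinds as long as possible. Then $\nu_j=\min(\lfloor j/2\rfloor,q-1)$ for $j\le n-2$. The sum of these numbers is $\sum_{i=1}^{q-1}(n-1-2i)=(p-1)(q-1)$. ∎

## 3. THE UNMEASURED PART OF THE MATRIX

Fix a deterministic algorithm limited to $m\le N$ measurements. By removing redundant measurements and adding others, we may assume that it makes exactly $m$ independent ones. Let $L_t$ be the affine space of symmetric matrices consistent with the first $t$ answers, and let $W_t$ be its direction. Then $\dim W_t=N-t$. The space $W_t$ is determined before the $t$-th answer is given, so *it is the same for all inputs in $L_{t-1}$*.

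We may take the $t$-th matrix $Q_t$ to lie in $W_{t-1}$ and to have Frobenius norm one. As its answer $\tau$ varies, $L_t$ runs through parallel hyperplanes of $L_{t-1}$, and the Lebesgue measures satisfy

$$\lambda_{L_{t-1}}=\int\lambda_{L_t}\,d\tau.\tag{3.1}$$

Consequently, if a null subset of each possible $L_t$ is excluded, almost every $A$ avoids the excluded sets throughout its own run. All sets used below are Borel, being defined by semialgebraic conditions on $A$ and the $Q_t$.

The rank of an analytic matrix function on an analytic manifold is locally constant outside a closed null set. We combine this with the following standard lemma.

**LEMMA 1.** *If a differentiable family $M(\theta)$ of real or complex linear maps has constant rank near $\theta=0$, then $\dot M(0)$ maps $\ker M(0)$ into the range of $M(0)$.*

PROOF: Let $M(0)v=0$, and let $M(0)v_1,\dots,M(0)v_\rho$ be a basis of the range. The vectors $M(\theta)v_1,\dots,M(\theta)v_\rho,M(\theta)v/\theta$ are dependent for small $\theta\neq0$. Let $\theta\to0$. ∎

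**LEMMA 2.** *For almost every $A$ on which the algorithm succeeds, $x=A^{-1}b$ and $W=W_m$ have the following properties.*

(i) *$Ex=0$ for all $E\in W$.*

(ii) *Every product of $m$ matrices from $A^{-1}W$ is zero.*

(iii) *The complex span of $W$ contains no matrix of rank one.*

PROOF: (i) The output $x$ is constant on $L_m$. The set $\{A'\in L_m:A'x=b\}$ is either null in $L_m$ or equal to $L_m$.

(ii) We may assume, for each $t$, that the map $W_t\ni E\mapsto EA'^{-1}b$ has constant rank for $A'\in L_{t-1}$ near $A$. The derivative of $A'^{-1}b$ in a direction $F\in W_{t-1}$ is $-A^{-1}Fx$. By (i) and Lemma 1,

$$EA^{-1}(W_{t-1}x)\subseteq W_tx\qquad(E\in W).$$

Since $W_0x=\mathbb R^n$ and $W_mx=0$, all products of $m$ matrices $EA^{-1}$ vanish. This is equivalent to (ii).

(iii) Let $C_t=\{v\in\mathbb C^n:v^TEv=0\text{ for all }E\in W_t\}$, and let $Z_t$ be its complex span. We may assume, for each $t$, that the bilinear form $A'$ restricted to $Z_t$ has constant rank for $A'\in L_{t-1}$ near $A$.

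Suppose that $aa^T\neq0$ lies in the complex span of $W$, and put $u=A^{-1}a$. By (ii), $u^TEu=\operatorname{tr}(A^{-1}EA^{-1}aa^T)=0$ for $E\in W$. So $u\in C_m$.

Now let $u\in C_t$, with $t\geq 1$. Since $aa^T$ lies in the complex span of $W_t$, we have $a^Tv=0$ on $C_t$, and hence on $Z_t$. Thus $u$ is in the kernel of $A$ regarded as a map $Z_t\to Z_t^*$. By symmetry, every functional in the range of this map vanishes at $u$. Lemma 1 therefore gives $u^TFu=0$ for all $F\in W_{t-1}$, that is, $u\in C_{t-1}$. Repeating this gives $u\in C_0=\{0\}$, a contradiction. ∎

**LEMMA 3.** *Let $A$ have inertia $(p,q)$, with $p\ge q\ge1$, and put $l=q-1$. Suppose that $x=A^{-1}b$ has $b^Tx<0$, and that $W$ satisfies (i) and (ii). Then $\mathbb R^n$ has a basis*

$$x,\quad u_1,\dots,u_l,\quad z_1,\dots,z_{p-l},\quad y_1,\dots,y_l$$

*such that $A$ is negative semidefinite on $\operatorname{span}(x,u_1,\dots,u_l)$ and, up to symmetry, the only entries of a form $E\in W$ that can be nonzero are*

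$$u_j^TEy_i\ \ (i<j),\qquad z_j^TEy_i,\qquad y_j^TEy_i.\tag{3.2}$$

PROOF: The space $V=x^\perp$ has inertia $(p,l)$. The operators $A^{-1}E$ are self-adjoint for $\langle\cdot,\cdot\rangle$ and kill $x$, so they preserve $V$. In this proof, orthogonal complements are taken in $V$.

We construct totally isotropic spaces $U_j=\operatorname{span}(u_1,\dots,u_j)$ with $A^{-1}EU_j\subseteq U_{j-1}$, starting from $U_0=0$. Given $U_j$, the operators act on $U_j^\perp/U_j$, which has inertia $(p-j,l-j)$.

If they do not all act as zero, use (ii) to choose a nonzero vector $u=R_1\cdots R_kv$ of this quotient, where the $R_i$ are among the operators and $k\ge1$ is maximal. Every operator kills $u$, and

$$\langle u,u\rangle=\langle R_2\cdots R_kv,R_1u\rangle=0.$$

If they all act as zero and $j<l$, take any isotropic $u$. In either case lift $u$ to $u_{j+1}$. For $j=l$ the quotient is definite, so the operators must act as zero. Thus $A^{-1}EU_l^\perp\subseteq U_l$.

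Complete the $u_j$ to a basis of $U_l^\perp$ by vectors $z_j$, and choose $y_i\in V$ with $\langle u_j,y_i\rangle=\delta_{ij}$. The inclusions just proved, together with $Ex=0$, give (3.2). ∎

**THEOREM 2.** *The positive definite matrices have complexity $N$. If $p\ge q\ge1$ and the last $q$ entries of $b$ are not all zero, the quasidefinite matrices have complexity $N-(p-1)(q-1)$.*

PROOF: If $A$ is positive definite, $A^{-1}E$ is diagonalisable, and (ii) forces $W=0$. So an algorithm with $m<N$ fails almost everywhere on that class.

For the second class, $b^TA^{-1}b<0$ on a neighbourhood of $\operatorname{diag}(I_p,-\delta I_q)$ when $\delta>0$ is small. Consider a successful input in this neighbourhood which satisfies Lemma 2. The forms allowed by (3.2) make up a space of dimension

$$\binom l2+l(p-l)+\binom{l+1}2=lp.$$

Its complexification contains the forms whose only nonzero entries are $y_j^TEy_i=c_ic_j$, with $c\in\mathbb C^l$. If $W$ had codimension less than $l$ in this space, membership of such a form in the complex span of $W$ would amount to fewer than $l$ homogeneous quadratic equations in $c$. These have a nonzero solution, contrary to (iii).

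Hence $N-m=\dim W\le l(p-1)$. With fewer measurements than (1.3), the algorithm fails almost everywhere on the neighbourhood. Fubini's theorem extends both conclusions to randomised algorithms. The upper bounds follow from Theorem 1 and Corollary 1. ∎

## 4. SYSTEMS OF GIVEN INERTIA

The argument of Section 3 is local. It cannot give (1.2), because the quasidefinite matrices form an open set on which (1.3) suffices. We therefore let the $q$ negative eigenvalues tend to zero and follow the algorithm on the limiting semidefinite matrices. We shall see that it cannot detect the degeneracy before its measurements determine the matrix among those having the same kernel.

Let $p\ge q\ge1$, and write

$$A=\begin{pmatrix}S&B\\B^T&B^TS^{-1}B+D\end{pmatrix},\qquad J=\begin{pmatrix}I_p\\0\end{pmatrix},\qquad K=\begin{pmatrix}-S^{-1}B\\I_q\end{pmatrix}.$$

Fix a nonempty bounded open set of pairs $(S,B)$ on which $S$ is positive definite and $K^Tb\ne0$. Let $\mathcal U$ consist of the corresponding matrices, with $D$ an arbitrary symmetric matrix, and let $\mathcal M\subset\mathcal U$ be given by $D=0$.

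A matrix in $\mathcal M$ is positive semidefinite, and its kernel is the range of $K$. A matrix in $\mathcal U$ has inertia $(p,q)$ exactly when $D$ is negative definite. The derivatives in a direction $F$ are

$$\dot K=-JS^{-1}J^TFK,\qquad \dot D=K^TFK.\tag{4.1}$$

Keep the deterministic algorithm of Section 3. Call $A\in L_t\cap\mathcal M$ *regular at time $t$* if the following hold.

(R1) The map $E\mapsto K^TEK$ takes $W_t$ onto the symmetric $q\times q$ matrices.

(R2) For $1\le j\le t$, the rank of $W_j\ni E\mapsto EK$ is constant near $A$ on $L_{j-1}\cap\mathcal M$.

Condition (R1) is the nondegeneracy condition of semidefinite programming [2]. It implies that, for $j\le t$, the set $L_j\cap\mathcal M$ is an analytic manifold near $A$, with tangent space

$$\mathcal T_j=\{F\in W_j:K^TFK=0\}.$$

Call $A$ *rigid at time $t$* if no nonzero $E\in W_t$ has $EK=0$.

**LEMMA 4.** *Let $A$ be regular but not rigid at time $t<m$. If the rank of $W_{t+1}\ni F\mapsto K^TFK$ is constant near $A$ on $L_t\cap\mathcal M$, then this map is onto.*

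PROOF: Take $0\ne E\in W_t$ with $EK=0$. Since $(J\ K)$ is nonsingular, $E_{11}=J^TEJ$ is nonzero. Put

$$Y_j=\{J^TFK:F\in\mathcal T_j\}\subseteq\mathbb R^{p\times q}.$$

Varying $B$ with $S$ fixed and $D=0$ shows that $Y_0=\mathbb R^{p\times q}$.

Let $1\le j\le t$ and $F\in\mathcal T_{j-1}$, and move along a curve in $L_{j-1}\cap\mathcal M$ with velocity $F$. By (R2) and Lemma 1, there is $F'\in W_j$ with $F'K=E\dot K$. Then $K^TF'K=0$, so $F'\in\mathcal T_j$. By (4.1), $J^TF'K=-E_{11}S^{-1}J^TFK$. Hence

$$E_{11}S^{-1}Y_{j-1}\subseteq Y_j.$$

As $S$ is positive definite, $E_{11}S^{-1}$ is similar to a nonzero symmetric matrix. It therefore has a real eigenvector $\eta$ with nonzero eigenvalue. Induction on $j$ gives

$$\eta\phi^T\in Y_t\qquad\text{for every }\phi\in\mathbb R^q.\tag{4.2}$$

Suppose that the map in the statement is not onto. Since $W_{t+1}$ is a hyperplane in $W_t$, (R1) and a dimension count show that its kernel is all of $\mathcal T_t$. Given $\phi$, use (4.2) to choose $F\in\mathcal T_t$ with $J^TFK=\eta\phi^T$. Apply Lemma 1 with $F$ both as the direction of motion and as the kernel vector. It shows that the range of the map contains

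$$\dot K^TFK+K^TF\dot K=-2(\eta^TS^{-1}\eta)\,\phi\phi^T.$$

These matrices span all symmetric $q\times q$ matrices, which is a contradiction. ∎

Let $\mathcal B$ be the set of matrices $A$ of inertia $(p,q)$ whose run satisfies at least one of the following conditions.

(a) $L_m$ contains a matrix whose range does not contain $b$.

(b) $b^TA^{-1}b<0$, and no nonzero $E\in W_m$ has in its kernel a $q$-dimensional subspace on which $A$ is negative semidefinite.

**LEMMA 5.** *If $A_0\in L_t\cap\mathcal M$ is rigid at time $t$, then every $A\in L_t$ of inertia $(p,q)$ sufficiently close to $A_0$ lies in $\mathcal B$.*

PROOF: We have

$$b^TA^{-1}b=(J^Tb)^TS^{-1}(J^Tb)+(K^Tb)^TD^{-1}(K^Tb).$$

This tends to $-\infty$ as $A\to A_0$ with $D$ negative definite.

Suppose that the second part of (b) fails along a sequence $A_i\to A_0$ in $L_t$. Whatever the later measurements are, $W_m\subseteq W_t$. So there are matrices $E_i\in W_t$ of norm one, and $q$-dimensional subspaces $X_i\subseteq\ker E_i$ on which $A_i$ is negative semidefinite. Pass to a subsequence with limits $E$ and $X$. Since $A_0$ is positive semidefinite of nullity $q$, we have $X=\ker A_0$. Then $EK=0$, contrary to rigidity. ∎

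We now define input distributions which do not depend on the algorithm. Let $f$ be a continuous probability density with compact support in the negative definite $q\times q$ matrices. Let $f_\varepsilon$ be the density obtained from it by the scaling $D\mapsto\varepsilon D$. On $L\cap\mathcal U$, where $L$ is any of the spaces $L_t$, put

$$\mu_\varepsilon^L=f_\varepsilon(D)\,\lambda_L.$$

This measure is carried by matrices of inertia $(p,q)$.

Near a point of $L\cap\mathcal M$ satisfying (R1), there are coordinates $(D,\omega)$ on $L$, in which $\lambda_L=\rho(D,\omega)\,dD\,d\omega$. Define $\mu_0^L=\rho(0,\omega)\,d\omega$ on the set of such points. In each chart, $\mu_\varepsilon^L$ converges to $\mu_0^L$ against continuous functions of compact support. Hence the definition does not depend on the chart, and

$$\liminf_{\varepsilon\to0}\mu_\varepsilon^L(O)\ge\mu_0^L(O)\qquad(O\subseteq L\cap\mathcal U\text{ open}).\tag{4.3}$$

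Where (R1) holds at time $t+1$, the next answer $\tau$ can be taken as one of the coordinates $\omega$ on $L_t$. On that set, (3.1) gives

$$\mu_0^{L_t}=\int\mu_0^{L_{t+1}}\,d\tau.\tag{4.4}$$

The coordinates $(S,B,D)$ on $\mathcal U$ have constant Jacobian. So $\mu^{L_0}_\varepsilon(\mathcal U)$ has the same finite positive value for all $\varepsilon\ge0$. Dividing by this value gives probability measures $\mu_\varepsilon$.

**LEMMA 6.** *For every deterministic algorithm, $\mu_\varepsilon(\mathcal B)\to1$ as $\varepsilon\to0$.*

PROOF: We prove the following by downward induction on $t$. If $O\subseteq L_t\cap\mathcal U$ is open and every point of $O\cap\mathcal M$ is regular at time $t$, then

$$\liminf_{\varepsilon\to0}\mu_\varepsilon^{L_t}(O\cap\mathcal B)\ge\mu_0^{L_t}(O).\tag{4.5}$$

The lemma is the case $t=0$, $O=\mathcal U$.

Let $t=m$. If $O$ misses $\mathcal M$, the right side is zero. Otherwise $L_m$ contains a matrix $A_0$ with $K^TA_0=0$ and $K^Tb\ne0$. Then (a) holds, and (4.3) gives (4.5).

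Let $t<m$. Remove a closed null set from the manifold $O\cap\mathcal M$, so that three ranks are locally constant: those of $E\mapsto EK$ on $W_t$ and on $W_{t+1}$, and that of $E\mapsto K^TEK$ on $W_{t+1}$. The remaining rigid points form a relatively open set $\mathcal M_1$, and the other remaining points form a relatively open set $\mathcal M_2$. Choose disjoint open sets $O_1,O_2\subseteq O$ with $O_i\cap\mathcal M=\mathcal M_i$.

By Lemma 5 we may shrink $O_1$, keeping $\mathcal M_1$, so that all its matrices of inertia $(p,q)$ lie in $\mathcal B$. Then (4.3) gives (4.5) for $O_1$.

By Lemma 4 and the choice of the removed set, every point of $\mathcal M_2$ is regular at time $t+1$. The induction hypothesis therefore applies to $O_2\cap L_{t+1}$ for every answer $\tau$. By (3.1), Fatou's lemma and (4.4),

$$\liminf_{\varepsilon\to0}\mu_\varepsilon^{L_t}(O_2\cap\mathcal B)\ge\int\mu_0^{L_{t+1}}(O_2\cap L_{t+1})\,d\tau=\mu_0^{L_t}(O_2).$$

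Adding the inequalities for $O_1$ and $O_2$ proves (4.5). ∎

**THEOREM 3.** *Let $p\ge q\ge1$, $n=p+q$ and $b\ne0$. The class of real symmetric matrices of inertia $(p,q)$ has complexity*

$$\frac{n(n+1)}2-\frac{(q-1)(q-2)}2.$$

*Algorithm 1 attains this without knowing $p$ or $q$.*

PROOF: The upper bound is Corollary 1. Consider a deterministic algorithm with $m<N-\binom{q-1}2$. We claim that it fails at almost every point of $\mathcal B$.

Otherwise some successful $A\in\mathcal B$ satisfies Lemma 2. By (i), $A'x=b$ for every $A'\in L_m$. This excludes (a), so (b) holds and Lemma 3 applies.

Suppose that $E\in W_m$ has $u_j^TEy_i=0$ for all $i<j$. By (3.2), $E$ kills $\operatorname{span}(x,u_1,\dots,u_{q-1})$. This space has dimension $q$, and $A$ is negative semidefinite on it, so $E=0$ by (b). Thus $E\mapsto(u_j^TEy_i)_{i<j}$ is injective on $W_m$, and

$$N-m=\dim W_m\le\binom{q-1}2.$$

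This contradicts the choice of $m$ and proves the claim.

For $\varepsilon>0$ the measure $\mu_\varepsilon$ is absolutely continuous. By Lemma 6, the probability of success under $\mu_\varepsilon$ tends to zero with $\varepsilon$. For a randomised algorithm, apply this to each seed and use dominated convergence. Each $\mu_\varepsilon$ with $\varepsilon>0$ is carried by the class, so the infimum of the success probability over the class is zero. ∎

REMARK 1. Replacing $(A,b)$ by $(-A,-b)$ covers the case $p<q$. Together with Theorem 2, this shows that the same Algorithm 1 is worst-case optimal on every inertia class of nonsingular symmetric matrices.

## 5. COMPARISON OF THE COUNTS

Table 1 lists the complexities for $n=100$, where the whole matrix has $5050$ independent entries. The last column assumes the condition on $b$ in Theorem 2.

| $(p,q)$ | Given inertia | Quasidefinite |
|---|---|---|
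| $(99,1)$ | 5050 | 5050 |
| $(90,10)$ | 5014 | 4249 |
| $(75,25)$ | 4774 | 3274 |
| $(50,50)$ | 3874 | 2649 |

Table 1: Numbers of measurements that are necessary and sufficient.

The inertia alone guarantees a saving exactly when there are at least three eigenvalues of each sign. For $p=q$, the gap of about $n^2/8$ between the two columns is the cost of not knowing a maximal positive and a maximal negative subspace in advance.

Typical random matrices do not incur this cost. If $H_0H_0^T=I$ and $A$ is drawn from the Gaussian orthogonal ensemble, the semicircle law gives $\mathbb E\,\nu_j=j/2-o(j)$. By Theorem 1, the expected count is then at most $n^2/4+o(n^2)$.

These results concern the information needed for an exact solution. The hard matrices in Theorem 3 are nearly singular, and we make no claim about approximate solutions, arithmetic cost or rounding errors.
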